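# A nearest-point proof of the exactness of the SDP relaxation for distribution networks with fixed voltage magnitudes and limited angles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the optimal power flow problem on a tree with fixed voltage magnitudes, two-sided bounds on the active power injections and no reactive power constraints. On each line, the angle limit is assumed to be at most the arctangent of the ratio of susceptance to conductance. Desveaux and Handa proved that the feasible set of this problem, when it is non-empty, has the same Pareto-front as its convexification. We give a short proof of their theorem. Given a point of the convexified set, we consider all the angles whose injections do not exceed it, and select the one nearest to a fixed feasible state. Moving a single line shows that this choice is feasible. The argument uses no duality, no convexity and no induction on the tree. For strictly increasing costs, we also recover the rank criterion for the semi-definite relaxation.

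**Keywords** Distribution network · Optimal power flow · Convex relaxation · Pareto-front · Linking property

## 1 Introduction

An optimal power flow (OPF) problem asks for the cheapest state of an electrical network that respects its operating limits. The power flow equations make it non-convex. A common remedy, due to Bai et al. (2008), is to write it as a semi-definite program (SDP) with a rank constraint and to drop that constraint. One must then show that the relaxation is exact.

On a tree, the difficulty comes from the lower bounds on the injected powers. A relaxed state can dissipate fictitious power in a line. Removing this loss lowers the injections at both ends, which is harmless when there are no lower bounds [see Sojoudi and Lavaei (2012) and Low (2014, Sect. III-A)]. When there are such bounds, it may violate them.

Lavaei et al. (2014) treated lower bounds for fixed voltage magnitudes and limited angles. They stated that the feasible set and its convexification have the same Pareto-front, and argued through linear costs and Lagrange multipliers. Zhang et al. (2015) gave a version with some reactive power constraints, in the form of a rank criterion. Low (2014, Theorem 8) presents the exactness result with a proof that fills about nine pages of the extended version.

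Desveaux and Handa (2023) pointed out that the proof of Lavaei et al. relies on a simplifying hypothesis that can fail, and gave a complete proof. They first show, by two inductions on the tree, that some lower bound is inactive at a hypothetical non-physical Pareto point. They then prune the tree twice and use a further induction to find a suitable path. Finally, they perturb the flows along this path with recursively defined weights.

The purpose of this note is to prove their main result (their Theorem 5, our Theorem 1) with a perturbation of one line. Instead of improving a relaxed state while keeping the lower bounds, we work with physical states and let the lower bounds be violated. A nearest-point choice then restores all of them at once. We also derive their rank criterion (their Theorem 6, our Theorem 2). No hypothesis is added and no outside result on power flows is used.

The argument is a continuous analogue of the *linking property* of combinatorial optimization. For example, if one orientation of a graph meets given upper bounds on the in-degrees and another meets given lower bounds, not exceeding the upper ones, then some orientation meets both [Frank and Gyárfás (1978); see Frank (2011)]. Choosing an object nearest to a reference and making one exchange is also a standard device in that field. To our knowledge, it has not been applied to the present problem before.

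Section 2 describes the model and its relaxations, and Sect. 3 gives an elementary fact on Pareto-fronts. Section 4 contains two computations on a single line. The theorems are proved in Sect. 5, and Sect. 6 concludes.

## 2 Modeling of the network

### 2.1 Geometry and physical formulation

The network is a tree $\Sigma=(S,E)$ with $S=\{1,\dots,m\}$ and $m\ge2$. We write $i\sim k$ for adjacent nodes, and $\mathcal E$ for the set of ordered pairs $(i,k)$ with $i\sim k$. Inequalities between vectors are componentwise, and $j^2=-1$.

Node $i$ has a fixed voltage magnitude $V_i>0$. Line $\{i,k\}$ has a conductance $g_{ik}>0$, a susceptance $b_{ik}>0$ and an angle limit $\overline\theta_{ik}>0$, all symmetric in $i$ and $k$. The following assumption is in force throughout.

**Assumption $A_1$** *Every line satisfies $\overline\theta_{ik}\le\arctan(b_{ik}/g_{ik})$. In particular, $\overline\theta_{ik}<\pi/2$.*

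The admissible angles form the compact set

$$\Theta=\left\{\theta\in\mathbb R^{\mathcal E}:\ \theta_{ki}=-\theta_{ik},\ |\theta_{ik}|\le\overline\theta_{ik}\ \text{ for all }(i,k)\in\mathcal E\right\}.$$

Since $\Sigma$ is a tree, each $\theta\in\Theta$ has a *voltage vector*, that is, a vector $v\in\mathbb C^m$ with $|v_i|=V_i$ and $v_i\overline{v_k}=V_iV_ke^{j\theta_{ik}}$ on every line. It is obtained by fixing the phase of one node and propagating along the lines. The opposite sign convention for $\theta_{ik}$ leads to the same sets of injections, because $\Theta=-\Theta$.

The active power flows and the injected powers are

$$F_{ik}(t)=V_i^2g_{ik}+V_iV_k(b_{ik}\sin t-g_{ik}\cos t),\qquad P_i(\theta)=\sum_{k\sim i}F_{ik}(\theta_{ik}).\tag{1}$$

Given bounds $\underline P\le\overline P$, we set

$$\mathcal P_\theta=\{P(\theta):\theta\in\Theta\},\qquad\mathcal P_P=\{p\in\mathbb R^m:\underline P\le p\le\overline P\}.$$

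The cost $J$ is strictly increasing, meaning that $J(p)<J(q)$ whenever $p\le q$ and $p\ne q$. The problem is

$$\min_{\theta\in\Theta}\ J(P(\theta))\quad\text{s.t.}\quad P(\theta)\in\mathcal P_P.\tag{OPF}$$

Its set of feasible injections is $\mathcal P_\theta\cap\mathcal P_P$.

### 2.2 Convexification of the feasible set

For $z\in\mathbb C$ and a hermitian matrix $W$ of order $m$, we define

$$\widehat F_{ik}(z)=V_i^2g_{ik}+b_{ik}\operatorname{Im}z-g_{ik}\operatorname{Re}z,\qquad\widehat P_i(W)=\sum_{k\sim i}\widehat F_{ik}(W_{ik}).\tag{2}$$

Thus $F_{ik}(t)=\widehat F_{ik}(V_iV_ke^{jt})$. The convexification replaces the arc described by $V_iV_ke^{jt}$ with the sector

$$\mathcal D_{ik}=\{re^{jt}:\ 0\le r\le V_iV_k,\ |t|\le\overline\theta_{ik}\}.$$

Let $\mathcal W$ be the set of hermitian matrices with $W_{ii}=V_i^2$ for all $i\in S$ and $W_{ik}\in\mathcal D_{ik}$ for all $(i,k)\in\mathcal E$. We set

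$$\overline{\mathrm{conv}}(\mathcal P_\theta)=\{\widehat P(W):W\in\mathcal W\}.$$

This is the set defined in Eqs. (24)–(26) of Desveaux and Handa (2023), written with the parametrization of their Eq. (19). Each sector contains its arc, so $\mathcal P_\theta\subset\overline{\mathrm{conv}}(\mathcal P_\theta)$.

### 2.3 Semi-definite relaxation

The SDP relaxation is the following problem over hermitian matrices:

$$\begin{aligned}\min_{W\succeq0}\quad&J(\widehat P(W))\\ \text{s.t.}\quad&\widehat P(W)\in\mathcal P_P,\\&W_{ii}=V_i^2,&&i\in S,\\&\operatorname{Re}W_{ik}\ge V_iV_k\cos\overline\theta_{ik},&&(i,k)\in\mathcal E.\end{aligned}\tag{SDP}$$

The last constraint is the thermal limit, since by (2) it is equivalent to

$$\widehat F_{ik}(W_{ik})+\widehat F_{ki}(W_{ki})\le g_{ik}\left(V_i^2+V_k^2-2V_iV_k\cos\overline\theta_{ik}\right).$$

This is Problem $(\overline{\mathrm{OPF}_2})$ of Desveaux and Handa, with the traces expanded. We have written out the constraint $W_{ii}=V_i^2$, which is implicit there. We need two observations.

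**(a)** *Every feasible matrix $W$ of (SDP) belongs to $\mathcal W$.* Indeed, $W\succeq0$ gives $|W_{ik}|\le V_iV_k$. The thermal limit then gives $W_{ik}\neq0$ and $\cos(\arg W_{ik})\ge\cos\overline\theta_{ik}$.

**(b)** *The feasible matrices of rank 1 are the matrices $vv^*$, where $v$ is a voltage vector of a feasible point $\theta$ of (OPF). Moreover, $\widehat P(vv^*)=P(\theta)$.* Such a matrix is feasible by (1) and (2). Conversely, if $W=vv^*$ is feasible, then $|v_i|=V_i$, and by (a) the angles $\theta_{ik}=\arg W_{ik}$ form a point of $\Theta$ with $P(\theta)=\widehat P(W)$.

## 3 Pareto-front

**Definition 1** The Pareto-front $\mathcal O(\mathcal A)$ of a set $\mathcal A\subset\mathbb R^m$ consists of the points $p\in\mathcal A$ such that $q\in\mathcal A$ and $q\le p$ imply $q=p$.

**Proposition 1** *Let $\mathcal A\subset\mathcal B\subset\mathbb R^m$. Suppose that for every $p\in\mathcal B$ there is $q\in\mathcal A$ with $q\le p$. Then $\mathcal O(\mathcal A)=\mathcal O(\mathcal B)$.*

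*Proof* Let $p\in\mathcal O(\mathcal B)$ and take $q\in\mathcal A$ with $q\le p$. Then $q=p$. So $p$ belongs to the smaller set $\mathcal A$, and hence to $\mathcal O(\mathcal A)$.

Conversely, let $p\in\mathcal O(\mathcal A)$, and let $p'\in\mathcal B$ satisfy $p'\le p$. Take $q\in\mathcal A$ with $q\le p'\le p$. Then $q=p$, so $p'=p$. □

## 4 One transmission line

We fix $(i,k)\in\mathcal E$ and write $g$, $b$, $\overline\theta$ for the data of this line, and $\rho=V_iV_k$. Both lemmas below are standard. The second is the removal of fictitious losses mentioned in the introduction.

**Lemma 1** *Under Assumption $A_1$, the function $F_{ik}$ is strictly increasing on $[-\overline\theta,\overline\theta]$.*

*Proof* Let $\alpha=\arctan(b/g)$. For $|t|<\overline\theta$ we have $0<t+\alpha<\pi$, so

$$F_{ik}'(t)=\rho\sqrt{b^2+g^2}\,\sin(t+\alpha)>0.\qquad\square$$

**Lemma 2** *Let $z\in\mathcal D_{ik}$ and $t=\arcsin(\operatorname{Im}z/\rho)$. Then $|t|\le\overline\theta$ and $F_{ik}(t)\le\widehat F_{ik}(z)$, with equality only if $|z|=\rho$.*

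*Proof* The bound on $t$ follows from $|\operatorname{Im}z|\le\rho\sin\overline\theta$. Since $\rho\sin t=\operatorname{Im}z$ and $|z|\le\rho$, we have

$$\widehat F_{ik}(z)-F_{ik}(t)=g\left(\sqrt{\rho^2-(\operatorname{Im}z)^2}-\operatorname{Re}z\right)\ge0,$$

and equality forces $|z|=\rho$. □

## 5 General distribution network

For $W\in\mathcal W$, set $\theta^W_{ik}=\arcsin\big(\operatorname{Im}W_{ik}/(V_iV_k)\big)$. Since $W$ is hermitian, $\theta^W_{ki}=-\theta^W_{ik}$. Applying Lemma 2 and summing over the neighbors of each node, we obtain

$$\theta^W\in\Theta\qquad\text{and}\qquad P(\theta^W)\le\widehat P(W).\tag{3}$$

The two vectors in (3) are equal only if $|W_{ik}|=V_iV_k$ on every line.

We can now prove the main result.

**Theorem 1** *Suppose that Assumption $A_1$ holds and that $\mathcal P_\theta\cap\mathcal P_P\ne\varnothing$. Then for every $p\in\overline{\mathrm{conv}}(\mathcal P_\theta)\cap\mathcal P_P$, there is $q\in\mathcal P_\theta\cap\mathcal P_P$ with $q\le p$. Consequently,*

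$$\mathcal O(\mathcal P_\theta\cap\mathcal P_P)=\mathcal O\big(\overline{\mathrm{conv}}(\mathcal P_\theta)\cap\mathcal P_P\big).$$

*Proof* Fix $\theta^\star\in\Theta$ with $P(\theta^\star)\in\mathcal P_P$. The set

$$K=\{\theta\in\Theta:\ P(\theta)\le p\}$$

is compact, and it is non-empty by (3). Let $\theta$ be a point of $K$ nearest to $\theta^\star$ in the Euclidean norm. We claim that $P(\theta)\ge\underline P$.

Suppose that $P_i(\theta)<\underline P_i$ for some node $i$. Then $P_i(\theta)<P_i(\theta^\star)$, so by Lemma 1 some neighbor $k$ of $i$ satisfies $\theta_{ik}<\theta^\star_{ik}$. Increase $\theta_{ik}$ and decrease $\theta_{ki}$ by the same amount $\varepsilon$, with $0<\varepsilon<\theta^\star_{ik}-\theta_{ik}$. The new point lies in $\Theta$ and is strictly nearer to $\theta^\star$. For small $\varepsilon$ it also lies in $K$, because:

- $P_i$ stays below $\underline P_i\le p_i$, by continuity;
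- $P_k$ decreases, by Lemma 1;
- the other injections do not change.

This contradicts the choice of $\theta$ and proves the claim.

Hence $\underline P\le P(\theta)\le p\le\overline P$, and we may take $q=P(\theta)$. The equality of the Pareto-fronts follows from Proposition 1. □

The rank criterion requires one more fact. It corresponds to Theorem 3(1)–(2) of Lavaei et al. (2014) and to Lemma 4 of Desveaux and Handa (2023). We give a direct proof.

**Lemma 3** *Suppose that Assumption $A_1$ holds. If $\theta,\theta'\in\Theta$ satisfy $P(\theta)\le P(\theta')$, then $\theta=\theta'$.*

*Proof* Suppose that $\theta\ne\theta'$. On each line where they differ, draw an arrow from $i$ to $k$ for the orientation such that $\theta_{ik}>\theta'_{ik}$. A line carries at most one arrow and $\Sigma$ has no cycle. Following the arrows backwards therefore leads to a node $i$ with an outgoing arrow and no incoming one. At this node, $\theta_{ik}\ge\theta'_{ik}$ for all $k\sim i$, with at least one strict inequality. Lemma 1 gives $P_i(\theta)>P_i(\theta')$, a contradiction. □

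**Theorem 2** *Suppose that Assumption $A_1$ holds and that $J$ is strictly increasing.*

1. *If (SDP) has a solution $W$ of rank 1, then $W=vv^*$, where $v$ is a voltage vector of a solution of (OPF).*
2. *If (SDP) has a solution of rank at least 2, then (OPF) is infeasible.*
3. *If (SDP) is infeasible, then so is (OPF).*

*Proof* By (b), Problem (OPF) is the restriction of (SDP) to matrices of rank 1. This gives statements 1 and 3.

For statement 2, we assume that (OPF) is feasible and show that every solution $W$ of (SDP) has rank 1. By (a) and Theorem 1, there is a feasible point $\theta$ of (OPF) with $P(\theta)\le\widehat P(W)$. By (b), the vector $P(\theta)$ is attained by a feasible matrix of (SDP). Since $W$ is optimal and $J$ is strictly increasing, $P(\theta)=\widehat P(W)$. Then (3) reads

$$P(\theta^W)\le\widehat P(W)=P(\theta),$$

and Lemma 3 gives $\theta^W=\theta$. Equality thus holds in (3), so $|W_{ik}|=V_iV_k$ on every line.

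Write $W$ as the Gram matrix of vectors $u_1,\dots,u_m$, with $\|u_i\|=V_i>0$. For $i\sim k$, the Cauchy–Schwarz inequality is an equality, so $u_i$ and $u_k$ are collinear. As $\Sigma$ is connected, all these vectors are collinear, and $W$ has rank 1. □

*Remark 1* Lemma 3 shows that every point of $\mathcal P_\theta\cap\mathcal P_P$ is Pareto-optimal in this set. The common Pareto-front in Theorem 1 is therefore $\mathcal P_\theta\cap\mathcal P_P$ itself. By Proposition 1, every set lying between $\mathcal P_\theta\cap\mathcal P_P$ and $\overline{\mathrm{conv}}(\mathcal P_\theta)\cap\mathcal P_P$ has this same front. This applies to the convex hull of $\mathcal P_\theta\cap\mathcal P_P$ and to the set of injections feasible for (SDP).

*Remark 2* The proof of Theorem 1 does not use the absence of cycles. The equality of the fronts holds on any finite graph if $\Theta$ is defined as above, with one independent angle per line. On a meshed network, however, such angles need not come from a voltage vector unless phase shifters are available.

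## 6 Conclusion

For a feasible OPF problem on a tree with fixed voltage magnitudes and under Assumption $A_1$, the equality of the Pareto-fronts rests on two properties of a line. A relaxed flow lies above a physical one, and moving the angle raises the flow at one end while lowering it at the other. A nearest-point choice turns these local properties into the global statement. The rank criterion follows from one further observation on trees.

Variable voltage magnitudes and reactive power constraints are not covered. With reactive bounds, the move made in the proof of Theorem 1 may violate a constraint at either end of the line, so an additional idea would be needed.
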